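# The Exact Cost of Depth in Graph Neural Networks: The Full Spectrum of the GNTK

Claude

*Autonomous unpublished manuscript*

## Abstract

The training of an infinitely wide graph convolutional network (GCN) is governed by its Graph Neural Tangent Kernel (GNTK). Huang et al. (2022) showed that this kernel approaches a rank-one matrix at some exponential rate as the depth $l$ grows. That estimate is one-sided, so it does not determine the condition number or the labels that remain learnable. We determine the exponential rate of every eigenvalue of the GNTK, with matching upper and lower bounds, on every connected graph and for both ReLU and Tanh. For nondegenerate features, the rates depend only on the graph and the activation. They are obtained by closing the graph's eigenvectors under aggregation and a product rule. If $\lambda$ is the second largest eigenvalue modulus of the aggregation matrix, the second eigenvalue of the GNTK decays like $\lambda^{l}$ for ReLU and like $\lambda^{2l}$ for Tanh. Up to polynomial factors, the ReLU condition number is always at most the square root of the Tanh condition number. For ReLU we also find the leading term of the centered kernel and the exact rate under residual aggregation.

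## 1 Introduction

Repeated neighborhood averaging makes the node representations of a deep GCN hard to tell apart (Li et al., 2018; Oono & Suzuki, 2020). Huang et al. (2022) studied what this does to optimization. Their main theorem says that, at the edge of chaos, the GNTK after $l$ aggregations is within $C\alpha^l$ of a matrix with equal entries, for an unspecified $\alpha<1$.

Training speed, however, depends on the small eigenvalues of the kernel, and an entrywise estimate bounds these only from above. The later exact results that we know of concern linear networks (Chen et al., 2025), population block models (Sabanayagam et al., 2023), or the linearized covariance recursion (Epping et al., 2024). Linearization is insufficient here, because the small eigenvalues can be created by the nonlinear terms that it discards. Two questions remain:

- *At what rate does each eigenvalue of a deep nonlinear GNTK decay on a given graph?*
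- *How much do the activation and residual connections change these rates?*

This paper makes the following contributions.

- We make the theorem of Huang et al. explicit for both activations. For ReLU, the admissible $\alpha$ are exactly those larger than $\lambda$, and we compute the leading term of the centered kernel (Theorem 1).
- Our main result determines the GNTK, as a quadratic form, up to a factor polynomial in the depth (Theorem 2). It gives the rate of every eigenvalue and the labels that can be fitted in a given time (Corollary 1).
- We find the exact rate for ReLU with residual aggregation (Theorem 3). The decay is strictly slower than the second eigenvalue of the residual transition matrix suggests.

The proofs do not rely on the theorems of Huang et al.

## 2 Background and Preliminaries

Write $J=\mathbf 1\mathbf 1^T$, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product of matrices. Products and functions of vectors are entrywise. Constants $c,C>0$ may depend on everything except $l$, and estimates are asserted for all large $l$.

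### 2.1 Infinitely Wide Layers

For $z\sim\mathcal N(0,K)$, set
$$F(K)=\sigma_b^2J+\sigma_w^2\,\mathbb E[\phi(z)\phi(z)^T],\qquad \dot F(K)=\sigma_w^2\,\mathbb E[\phi'(z)\phi'(z)^T].$$
Like Huang et al., we work at the edge of chaos with one of two activations. Let $Z$ be standard normal.

- **ReLU:** $\phi(x)=\max(x,0)$, $\sigma_w^2=2$ and $\sigma_b=0$.
- **Tanh:** $\phi=\tanh$, and $V(x)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt xZ)^2$ has a fixed point $q>0$ with $\sigma_w^2\mathbb E\phi'(\sqrt qZ)^2=1$. We put $\omega=V'(q)=1+\sigma_w^2\mathbb E(\phi\phi'')(\sqrt qZ)\in[0,1)$.

### 2.2 Tangent Kernels and Trainability

Under gradient flow on the squared loss, a network with limiting tangent kernel $\Theta$ satisfies $f_T-Y=e^{-T\Theta}(f_0-Y)$ (Jacot et al., 2018). We write $\nu_1\ge\dots\ge\nu_n$ for the eigenvalues of $\Theta$ and $\kappa=\nu_1/\nu_n$ for its condition number.

### 2.3 Graph Aggregation

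Let $G$ be a connected undirected graph on $n$ nodes, and let $P$ be the matrix that averages over closed neighborhoods. Our theorems use only that $P$ is stochastic, reversible, irreducible and aperiodic. Let $\mu$ be its stationary distribution, and put $\Pi=I-\mathbf 1\mu^T$.

Choose an $L^2(\mu)$-orthonormal eigenbasis $\psi_1=\mathbf 1,\psi_2,\dots,\psi_n$, with eigenvalues
$$1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|,\qquad \lambda:=|\lambda_2|.$$
We assume $\lambda>0$, since otherwise one aggregation makes all nodes identical. Let $\mathcal W$ be the space of vectors that agree on nodes with equal rows of $P$, and let $N=\dim\mathcal W$. Thus $N=n$ unless two nodes have the same closed neighborhood.

## 3 Aggregation and Activation Determine the Whole Spectrum

### 3.1 GNTK Formulation

Let $X\ne0$ be the feature matrix. Each propagation unit has $R\ge1$ nonlinear layers. Starting from $\Sigma^{(0)}_{(0)}=\Theta^{(0)}_{(0)}=XX^T$, the kernels of Du et al. (2019) and Huang et al. are
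$$\Sigma^{(l)}_{(r)}=F\big(\Sigma^{(l)}_{(r-1)}\big),\qquad \Theta^{(l)}_{(r)}=\Theta^{(l)}_{(r-1)}\circ\dot F\big(\Sigma^{(l)}_{(r-1)}\big)+\Sigma^{(l)}_{(r)}\qquad(1\le r\le R),\tag{1}$$
$$\Sigma^{(l+1)}_{(0)}=P\Sigma^{(l)}_{(R)}P^T,\qquad \Theta^{(l+1)}_{(0)}=P\Theta^{(l)}_{(R)}P^T.\tag{2}$$
Huang et al. print an extra $\sigma_b^2$ in $\dot F$. We use the standard formula, which is the same for ReLU.

We call the features **nondegenerate** if $\Sigma^{(0)}_{(R)}\succ0$. This holds whenever the rows of $X$ are nonzero and pairwise nonparallel (Appendix A). Lower bounds need some such condition, because identical features give a rank-one kernel. Throughout, fix $r\in\{1,\dots,R\}$.

### 3.2 The Rate of Convergence

Let $\mathcal I=\{j:|\lambda_j|=\lambda\}$, and define the spectral embedding
$$\Psi_l(u)=\big(\operatorname{sgn}(\lambda_j)^l\psi_j(u)\big)_{j\in\mathcal I}.$$
It depends on $l\in\mathbb Z$ only through its parity.

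**Theorem 1 (Convergence rate).** *There are $q>0$ and $b\in\mathbb R$ such that $\mathcal E_l=\Theta^{(l)}_{(r)}-(q(Rl+r)+b)J$ has the following properties.*

*(a) For Tanh, $\mathcal E_l=O(\alpha^l)$ for every $\alpha>\max(\lambda,\omega^R)$.*

*(b) For ReLU, $\mathcal E_l=O(l^2\lambda^l)$.*

*(c) For ReLU with nondegenerate features, there is an invertible matrix $B$ such that, with $\mathsf D_l(u,v)=|B(\Psi_l(u)-\Psi_l(v))|$ and $\Gamma_l=-\Pi\mathsf D_l\Pi^T$,*
$$\Pi\,\Theta^{(l)}_{(r)}\Pi^T=l\lambda^l\,(H_l+o(1)),\qquad H_l=r\Gamma_l+R\sum_{k\ge1}\lambda^{-k}P^k\Gamma_{l-k}(P^k)^T.\tag{3}$$
*The two matrices $H_0,H_1$ are nonzero and positive semidefinite.*

Since $\Pi J=0$, part (c) puts the ReLU kernel at distance at least $cl\lambda^l$ from every multiple of $J$. The bound $C\alpha^l$ therefore holds if and only if $\alpha>\lambda$. The factor $l^2$ in (b) cannot be lowered in general. Appendix B contains the proofs.

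### 3.3 Trainability at Large Depth

To describe the remaining eigenvalues, we record the scale at which each direction appears in the kernel. A *filtration* is a family of subspaces $\mathcal U_t\subset\mathbb R^n$, $0<t\le1$, that grows as $t$ decreases. It is *invariant* if $P\mathcal U_t\subset\mathcal U_t$ for all $t$.

For a subspace $U$, call two nodes equivalent if every vector in $U$ agrees on them. Let $\operatorname{Alg}(U)$ be the space of vectors that are constant on each class. This is the unital algebra generated by $U$.

**Definition.** Let $\mathcal F$ be the smallest invariant filtration such that $\psi_j\in\mathcal F_{|\lambda_j|}$ whenever $\lambda_j\neq0$, and
$$\text{Tanh: }\ \mathcal F_s\,\mathcal F_t\subset\mathcal F_{st}\ \text{ for all }s,t;\qquad\quad \text{ReLU: }\ \operatorname{Alg}(\mathcal F_s)\,\mathcal F_t\subset\mathcal F_{t\sqrt s}\ \text{ for }t\le s.\tag{4}$$
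For Tanh, put $\mathcal T=\mathcal F$. For ReLU, let $\mathcal T$ be the smallest invariant filtration with $\mathbf 1\in\mathcal T_1$ and
$$\operatorname{Alg}(\mathcal F_s)\,\mathcal T_t\subset\mathcal T_{t\sqrt s}\quad\text{for all }s,t.\tag{5}$$
For $k\le N$, set $\tau_k=\max\{t:\dim\mathcal T_t\ge k\}$.

These objects depend only on $P$ and the choice of activation. By Lemma 4 below, the maxima exist and finitely many applications of the rules produce both filtrations.

**Theorem 2 (Full spectrum).** *Let the features be nondegenerate. Choose a basis $e_1,\dots,e_N$ of $\mathcal W$ with $e_k\in\mathcal T_{\tau_k}$, and set $M_l=\sum_k\tau_k^{2l}e_ke_k^T$. For either activation,*
$$l^{-C}M_l\ \preceq\ \Theta^{(l)}_{(r)}\ \preceq\ l^{C}M_l .$$
*Moreover,*
$$c\,\tau_k^{2l}\le\nu_k\le l^C\tau_k^{2l}\quad(k\le N),\qquad \nu_k=0\quad(k>N).$$
*The upper bounds hold without nondegeneracy.*

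The proof, in Appendix C, rests on the following picture. A direction in $\mathcal F_t$ is present in the preactivations with amplitude at least about $t^l$. Tanh multiplies such directions through its Taylor series. ReLU separates nodes at distance $s^l$ only when its kink falls between them. This has probability about $s^l$, which accounts for the factor $\sqrt s$ in amplitude.

**Corollary 1 (Trainability).** *Let the features be nondegenerate and let $N=n$.*

*(a) We have $\kappa^{1/l}\to\tau_n^{-2}$. If $\beta\in(0,1)\setminus\{\tau_1,\dots,\tau_n\}$, then $I-\exp(-\beta^{-2l}\Theta^{(l)}_{(r)})$ tends to the Euclidean orthogonal projector onto $\mathcal T_\beta$.*

*(b) We have $\tau_2^{\rm Tanh}=\lambda$, $\tau_2^{\rm ReLU}=\sqrt\lambda$, and $(\tau_k^{\rm ReLU})^2\ge\tau_k^{\rm Tanh}\ge|\lambda_k|$ for all $k$. In particular, $\kappa_{\rm ReLU}\le l^C\sqrt{\kappa_{\rm Tanh}}$.*

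*(c) For ReLU, if $\Psi_0$ is injective, then $\nu_k\asymp l\lambda^l$ for every $k\geq2$, and $\kappa\asymp\lambda^{-l}$. If also $|\mathcal I|=1$, the kernel interpolant of any nonempty labeled set converges as $l\to\infty$, and its limit does not depend on $X$.*

By (a), training for time $\beta^{-2l}$ removes exactly the part of the initial error that lies in $\mathcal T_\beta$. In the last case of (c), the network can still fit all labels, but its mean prediction forgets the features. The proof is in Appendix D.

## 4 Consequences for Deepening Graph Neural Networks

### 4.1 Residual Aggregation

Huang et al. model a residual connection by replacing $K\mapsto PKP^T$ with
$$K\mapsto(1-\delta)PKP^T+\delta K,\qquad 0<\delta<1.\tag{6}$$
They show that this raises the second eigenvalue of the transition matrix. They also note that their bounds do not permit a rigorous comparison of the two rates. A two-sided estimate does.

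**Theorem 3 (Residual rate).** *Use (6) for both kernels, with ReLU and nondegenerate features. Then there are $q>0$ and $b$ such that*
$$\big\|\Theta^{(l)}_{(r)}-(q(Rl+r)+b)J\big\|\asymp l\,\tilde\lambda^{\,l},\qquad\tilde\lambda=\sqrt{\delta+(1-\delta)\lambda^2}.$$

Since $\tilde\lambda>\delta+(1-\delta)\lambda>\lambda$, the residual connection strictly slows the collapse, and by more than that second eigenvalue indicates.

### 4.2 Edge Sampling

**Corollary 2 (A fixed subgraph).** *Suppose that every aggregation uses one fixed spanning subgraph of $G$ with at least one edge. For either activation, $\kappa$ is infinite or grows at least exponentially in $l$.*

Disconnecting the graph therefore does not by itself remove exponential ill-conditioning. The corollary does not cover resampling edges during training, as Critical DropEdge does. Both results of this section are proved in Appendix E.

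## 5 Examples

We assume nondegenerate features.

**Hypercubes.** On $\{0,1\}^d$ with $d\ge2$, the character indexed by a set $S$ has eigenvalue $1-2|S|/(d+1)$. Hence $\lambda=(d-1)/(d+1)$, attained at $|S|=1$ and $|S|=d$, and $\Psi_0$ is injective.

The least number of these characters whose product is the character of $S$ is $m(S)=\min(|S|,d+1-|S|)$. The function $m$ is subadditive under products. By Bernoulli's inequality, the eigenvalue of $S$ has modulus at most $\lambda^{m(S)}$. So for Tanh, $\mathcal F_t$ is spanned by the characters with $\lambda^{m(S)}\ge t$. Consequently
$$\kappa_{\rm ReLU}^{1/l}\to\frac{d+1}{d-1},\qquad \kappa_{\rm Tanh}^{1/l}\to\Big(\frac{d+1}{d-1}\Big)^{2\lceil d/2\rceil}.$$
As $d\to\infty$, the first limit tends to $1$ and the second to $e^2$.

**Two leaves with a common neighbor.** If $u,v$ are such leaves, then $(Pf)(u)-(Pf)(v)=\frac12(f(u)-f(v))$. The algebra $\{f:f(u)=f(v)\}$ is therefore invariant and contains every $\psi_j$ with $|\lambda_j|>1/2$. By minimality it contains $\mathcal F_t$ for $t>1/2$ and, for ReLU, $\mathcal T_t$ for $t>2^{-1/2}$. Thus $\kappa_{\rm ReLU}\ge l^{-C}2^l$ and $\kappa_{\rm Tanh}\ge l^{-C}4^l$, however close $\lambda$ is to $1$.

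## 6 Related Work

**Neural tangent kernels.** Large-depth kernels without graph aggregation are studied by Hayou et al. (2019), Xiao et al. (2020), and Terjék & González-Sánchez (2025). Jacot et al. (2019) observed a square-root relation between ReLU and smooth activations in upper bounds for ordered fully connected networks, and traced it to the kink. Panigrahi et al. (2020) relate nonsmoothness to larger least eigenvalues.

**Flat limits of kernels.** When a fixed point configuration shrinks uniformly, kernel eigenvalues split into groups according to polynomial degree and kernel smoothness (Barthelmé & Usevich, 2021), and regression has a nontrivial limit (Barthelmé et al., 2022). This is the model for rule (4) and Corollary 1(c). In our setting the configuration shrinks at several rates at once, and each layer's kernel produces the next configuration.

**Deep graph neural networks.** Oono & Suzuki (2020) and Cai & Wang (2020) give upper bounds on node dissimilarity. DeZoort & Hanin (2023) analyze random ReLU networks at initialization. Chen et al. (2025) obtain exact over-smoothing rates at finite width for the identity activation. Sabanayagam et al. (2023) compute the GNTK on population block models, with a depth analysis for linear networks. Epping et al. (2024) locate a non-oversmoothing phase by linear stability. To our knowledge, the rates of the individual eigenvalues of a nonlinear GNTK on a general graph were not previously known.

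## 7 Conclusion and Discussion

The exponential rates of the GNTK are determined by the graph's eigenvectors and a product rule for the activation. Our results take the width to infinity first and keep the graph fixed, and the constants are not uniform in $n$. We have not identified the polynomial factors in Theorem 2 in general, and Theorem 1(a) is an upper bound only. Edges resampled during training are a natural next case.

## Appendix A: Standard Facts

For a symmetric matrix, write $K=\sum_{i,j}\hat K_{ij}\psi_i\psi_j^T$. Aggregation multiplies $\hat K_{ij}$ by $\lambda_i\lambda_j$. For $z\sim\mathcal N(0,K)$, put $\bar z=\mu^Tz$, and let $\theta_{uv}$ be the angle between $z_u$ and $z_v$ in $L^2$.

For ReLU, the formulas of Cho & Saul (2009) read
$$F(K)_{uv}=K_{uv}+\tfrac1\pi\sqrt{K_{uu}K_{vv}}\,(\sin\theta_{uv}-\theta_{uv}\cos\theta_{uv}),\qquad\dot F(K)_{uv}=1-\theta_{uv}/\pi.\tag{7}$$
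Here $0\le\sin\theta-\theta\cos\theta\le\theta^3/3$.

We also use Gaussian interpolation (Price's formula). If $z_t\sim\mathcal N(0,K+t\Delta)$ along a segment of covariance matrices, and $g$ is smooth with bounded derivatives, then
$$\tfrac{d}{dt}\mathbb E g(z_t)=\tfrac12\textstyle\sum_{u,v}\Delta_{uv}\,\mathbb E\,\partial_u\partial_vg(z_t).\tag{8}$$

The Fourier transform of $\tanh'$ is $\pi\xi/\sinh(\pi\xi/2)>0$. Hence, for odd $k$ and $x\ge0$,
$$\mathbb E\tanh^{(k)}(\sqrt xZ)=\frac{(-1)^{(k-1)/2}}{2\pi}\int\xi^{k-1}e^{-x\xi^2/2}\frac{\pi\xi}{\sinh(\pi\xi/2)}\,d\xi\neq0.\tag{9}$$

Hermite expansion gives $F(K)=\sigma_b^2J+\sum_kD_k\mathsf C^{\circ k}D_k$, where $\mathsf C$ is the correlation matrix and each $D_k$ is diagonal. The term $k=1$ yields
$$F(K)\succeq DKD,\qquad D=\operatorname{diag}(\sigma_w\mathbb E\phi'(z_u))\succ0.\tag{10}$$
For ReLU this says $F(K)\succeq K/2$.

Suppose the features are nonzero and pairwise nonparallel, and take $K=XX^T$. Then $\mathsf C^{\circ k}\to I$. The matrix $D_k$ is invertible for all even $k$ for ReLU, and by (9) for all odd $k$ for Tanh. So $F(XX^T)\succ0$, and (10) gives nondegeneracy.

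Finally, Schoenberg (1937) proved that $\sum_{u,v}x_ux_v|p_u-p_v|<0$ whenever the $p_u$ are distinct Euclidean points, $x\ne0$ and $\mathbf 1^Tx=0$. By continuity, the weak inequality holds for arbitrary points.

## Appendix B: Proof of Theorem 1

In Lemmas 1–3, $K=\Sigma^{(l)}_{(r)}$ for any $0\le r\le R$.

### B.1 The Covariance for ReLU

**Lemma 1.** *There is $q>0$ with $K=qJ+O(\lambda^l)$. Also $\theta_{uv}=O(\lambda^l)$ and $F(K)-K=O(\lambda^{3l})$. For nondegenerate features,*
$$K\succeq c\sum_j\lambda_j^{2l}\psi_j\psi_j^T.\tag{11}$$

*Proof.* By (7), $F$ preserves $\sum_j\hat K_{jj}=\sum_u\mu_uK_{uu}$ and does not decrease $\hat K_{11}=\mu^TK\mu$. So it does not increase $\sum_{j\ge2}\hat K_{jj}=\sum_u\mu_u\mathbb E(z_u-\bar z)^2$. Aggregation multiplies this last sum by at most $\lambda^2$, so the sum is $O(\lambda^{2l})$.

The quantity $\hat K_{11}=\mathbb E\bar z^2$ is nondecreasing and bounded. It is positive after one layer, because $F(XX^T)$ is nonzero with nonnegative entries. Let $q>0$ be its limit. It follows that $\theta_{uv}=O(\lambda^l)$. Then (7) gives $F(K)-K=O(\lambda^{3l})$, so $\hat K_{11}=q+O(\lambda^{3l})$ and $K=qJ+O(\lambda^l)$.

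Let $A$ be the event that all coordinates of $z$ have the same sign. Then $\mathbb P(A^c)\le\sum_{u,v}\theta_{uv}/\pi=O(\lambda^l)$. The symmetry $z\mapsto-z$ and Cauchy–Schwarz give
$$x^TF(K)x\ge\mathbb E[(x^Tz)^2\mathbf 1_A]\ge\big(1-\sqrt{3\mathbb P(A^c)}\big)\,x^TKx.$$
With (10), we get $F(K)\succeq\max(\frac12,1-C\lambda^{l/2})K$. The product of these factors over all layers is positive. Iterating from $\Sigma^{(0)}_{(R)}\succeq c\sum_j\psi_j\psi_j^T$ proves (11). ∎

**Lemma 2.** *For nondegenerate features there is $S\succ0$, independent of $r$, such that*
$$\lambda^{-l}\theta_{uv}=q^{-1/2}\,\big|S^{1/2}(\Psi_l(u)-\Psi_l(v))\big|+o(1).$$

*Proof.* For $i,j\in\{1\}\cup\mathcal I$, the number $(\lambda_i\lambda_j)^{-l}\hat K_{ij}$ is unchanged by aggregation and changes by $O(\lambda^l)$ in each nonlinear layer. These numbers therefore converge to a matrix $\Lambda$ with $\Lambda_{11}=q$. By (11), $\Lambda\succ0$. Let $S$ be the Schur complement of $\Lambda_{11}$ in $\Lambda$.

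For every other $j$, one unit sends $\hat K_{jj}$ to $\lambda_j^2\hat K_{jj}+O(\lambda^{3l})$. So $\hat K_{jj}=o(\lambda^{2l})$.

The Gram determinant of $z_u$ and $\lambda^{-l}(z_u-z_v)$ equals $\lambda^{-2l}K_{uu}K_{vv}\sin^2\theta_{uv}$. Up to $o(1)$, we may replace $z_u$ by $\bar z$ and keep only the modes $j\in\mathcal I$ in the difference. The determinant is thus $q\,|S^{1/2}(\Psi_l(u)-\Psi_l(v))|^2+o(1)$. Since $K_{uu}\to q$ and $\theta_{uv}\to0$, the claim follows. ∎

### B.2 The Covariance for Tanh

**Lemma 3.** *For all features, $K=qJ+O(\alpha^l)$ for every $\alpha>\max(\lambda^2,\omega^R)$.*

*Proof.* **Convergence.** Let $f(a,a',m)$ be the off-diagonal entry of $F$ for a pair with variances $a,a'$ and covariance $m$. By (8), $f$ increases in $m$. For $m\ge0$ it is nonincreasing in $a$. Indeed, $\partial_af=\frac12\sigma_w^2\mathbb E[\phi''(z_1)\phi(z_2)]$, and $\phi''(z_1)\,\mathbb E[\phi(z_2)\mid z_1]\le0$.

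Add an isolated auxiliary node $o$, initially uncorrelated with the others, with variance $a_0\ge\max(q,\max_u(XX^T)_{uu})$. This does not change the original kernels. After $k$ nonlinear layers, its variance is $a_k$, where $a_{k+1}=V(a_k)$, and all other variances are at most $a_k$. Since $V$ increases and $V(x)/x$ strictly decreases, $a_k\downarrow q$.

Define $m_0=0$ and $m_{k+1}=f(a_k,a_k,m_k)$. By induction, $K_{uo}\ge m_k\ge0$ for all original nodes $u$. Aggregation averages these entries, and the two monotonicity properties of $f$ handle each nonlinear layer.

Let $g=f(q,q,\cdot)$ and $m=\liminf m_k\in[0,q]$. Continuity and monotonicity give $m\ge g(m)$. For $0\le x<q$, strict Cauchy–Schwarz gives $g'(x)=\sigma_w^2\mathbb E[\phi'(z_1)\phi'(z_2)]<1$. As $g(q)=q$, we have $g(x)>x$ on $[0,q)$, so $m=q$. Hence $\mathbb E(z_u-z_o)^2\le2(a_k-m_k)\to0$, and $K\to qJ$.

**Rate.** By (8), $F(qJ+\Delta)=qJ+L\Delta+O(\|\Delta\|^2)$, where
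$$(L\Delta)_{uv}=\Delta_{uv}+\tfrac{\omega-1}{2}(\Delta_{uu}+\Delta_{vv}).$$
On the subspace $\{a\mathbf 1^T+\mathbf 1a^T\}$, $L$ is multiplication by $\omega$, and on the quotient it is the identity. Aggregation preserves this subspace. Its spectral radius is $1$ there and $\lambda^2$ on the quotient. The linearized unit therefore has spectral radius $\max(\omega^R,\lambda^2)$.

Choose a norm in which the linearized unit has operator norm less than $\alpha$. Since $\Delta\to0$, the quadratic remainder is eventually absorbed. ∎

### B.3 The Tangent Kernel

Put $\alpha_0=\lambda$ for ReLU. For Tanh, take any $\alpha_0\in(\max(\lambda,\omega^R),1)$. By Lemmas 1 and 3, $\Sigma^{(l)}_{(r)}=qJ+O(\alpha_0^l)$ and $\dot F(\Sigma^{(l)}_{(r)})=J+O(\alpha_0^l)$. Aggregation does not increase the largest absolute entry, so $\Theta^{(l)}_{(r)}=O(l)$.

Set $\Omega^{(l)}_{(r)}=\Theta^{(l)}_{(r)}-q(Rl+r)J$. It obeys (2), and
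$$\Omega^{(l)}_{(r)}-\Omega^{(l)}_{(r-1)}=\big(\Sigma^{(l)}_{(r)}-qJ\big)+\Theta^{(l)}_{(r-1)}\circ\big(\dot F(\Sigma^{(l)}_{(r-1)})-J\big)=O(l\alpha_0^l).\tag{12}$$
Thus $\hat\Omega_{11}=b+O(l\alpha_0^l)$ for some $b$. Aggregation multiplies every other coefficient by a number of modulus at most $\lambda$, so those coefficients are $O(l^2\alpha_0^l)$. This proves (a) and (b).

For (c), we now know that $\Theta^{(l)}_{(r-1)}=qRlJ+O(1)$. Take $B=R\sqrt q\,S^{1/2}/\pi$. By (7) and Lemma 2, the increment (12) equals $-l\lambda^l(\mathsf D_l+o(1))$.

Center by $\Pi$, which commutes with $P$, and sum over all earlier layers. After division by $l\lambda^l$, the current unit contributes $r\Gamma_l+o(1)$. For fixed $k$, unit $l-k$ contributes
$$R\lambda^{-k}P^k\Gamma_{l-k}(P^k)^T+o(1).$$
This contribution is $O(\lambda^k)$ uniformly in $l$, because $P^k\Pi=O(\lambda^k)$. Dominated convergence gives (3).

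By Schoenberg's theorem, $\Gamma_l\succeq0$, so $H_l\succeq\Gamma_l$. For $x=\mathbf 1_u-\mathbf 1_v$ we have $x^T\Gamma_lx=2\mathsf D_l(u,v)$, which is positive for some pair of nodes. ∎

**Remark.** Suppose $\mathcal I=\{2\}$ and $\lambda_2>0$. The same increments give $\hat\Omega_{12}=-\frac R2l^2\lambda^l(\hat{\mathsf D}_{12}+o(1))$. So (b) is attained whenever $\sum_{u,v}\mu_u\mu_v|\psi_2(u)-\psi_2(v)|\psi_2(v)\ne0$. A triangle with one pendant node is an example.

## Appendix C: Proof of Theorem 2

### C.1 The Filtrations

The defining conditions are preserved by intersections, so the smallest filtrations exist.

**Lemma 4.**

1. *$\mathcal F_t\subset\mathcal T_t$. For ReLU, $\operatorname{Alg}(\mathcal F_t)\subset\mathcal T_{\sqrt t}$.*
2. *$\mathcal F_t=\mathbb R\mathbf 1$ for $t>\lambda$, and $\mathcal T_t=\mathbb R\mathbf 1$ for $t>\sqrt\lambda$. Both filtrations equal $\mathcal W$ for small $t$.*
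3. *Both filtrations are left-continuous step functions of $t$.*

*Proof.* Part 1 follows from (5) and $\mathbf 1\in\mathcal T_1$.

For part 2, note that $\mathcal W=\operatorname{Alg}(\operatorname{ran}P)$ is an invariant algebra. The filtration equal to $\mathbb R\mathbf 1$ above $\lambda$ and to $\mathcal W$ elsewhere satisfies the conditions on $\mathcal F$, so it contains $\mathcal F$. The same argument with threshold $\sqrt\lambda$ applies to $\mathcal T$. Conversely, $\bigcup_t\mathcal F_t$ is an algebra containing $\operatorname{ran}P$, so it equals $\mathcal W$.

For part 3, close the set of nonzero $|\lambda_j|$ under the index operation in (4), and call the result $\mathcal S$. An operation with neither input equal to $1$ returns at most $\sqrt\lambda$ times its smaller input. Hence $\mathcal S\cap[\epsilon,1]$ is finite for each $\epsilon>0$.

Let $\lceil t\rceil$ be the least element of $\mathcal S$ that is at least $t$. The filtration $t\mapsto\mathcal F_{\lceil t\rceil}$ satisfies all the conditions, so it equals $\mathcal F$ by minimality. For $\mathcal T$ in the ReLU case, use the multiplicative semigroup generated by $\{\sqrt s:s\in\mathcal S\}$. ∎

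### C.2 Upper Bounds

Write $a_l\lesssim b_l$ for $a_l\le l^Cb_l$. For a random vector, put $\|y\|^2=\mathbb E\sum_u\mu_uy_u^2$. By Lemmas 1 and 3, we may fix $\rho\in(\sqrt\lambda,1)$ with $\Sigma^{(l)}_{(r)}=qJ+O(\rho^{2l})$. For $l\ge1$, all kernels have range in $\mathcal W$.

We use the following elementary fact twice:
$$a_{l+1}\le s\,(1+C\rho^{2l})\,a_l+l^C\sigma^l\ \text{ with }\ 0<s\le\sigma\quad\Longrightarrow\quad a_l\lesssim\sigma^l.\tag{13}$$

Let $1=s_0>s_1>\dots>s_p$ be the jump points of $\mathcal F$. Let $Q_0$ be the $\mu$-orthogonal projector onto constants, and let $Q_j$ be the one onto $\mathcal F_{s_j}\ominus\mathcal F_{s_{j-1}}$. Then $Q_j\mathcal F_\sigma=0$ for $\sigma>s_j$. Since $P$ is self-adjoint and $\mathcal F$ is invariant, $Q_j$ commutes with $P$. Also $\|PQ_j\|\le s_j$, because $Q_j$ annihilates every $\psi_i$ with $|\lambda_i|>s_j$.

**Lemma 5.** *Let $z\sim\mathcal N(0,\Sigma^{(l)}_{(r)})$ and $y_j=Q_jz$. Then $\|y_j\|\lesssim s_j^l$ for all $j$ and all $0\le r\le R$.*

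*Proof.* The case $j=0$ is clear. For $0<\tau\le\rho$ and $j\ge1$, put $\hat s_j=\max(s_j,\tau)\le\rho$. Let $\mathrm H(\tau)$ be the statement that $\|y_j\|\lesssim\hat s_j^{\,l}$ for all $j\ge1$ and all $r$. We know $\mathrm H(\rho)$. It suffices to show that $\mathrm H(\tau)$ implies $\mathrm H(\tau\sqrt\rho)$, since finitely many steps bring $\tau$ below $s_p$.

Assume $\mathrm H(\tau)$. We claim that, modulo constant vectors, $\phi(z)-\phi'(\bar z)z$ is a finite sum of terms of two kinds:

- terms of norm $\lesssim(\tau\sqrt\rho)^l$;
- terms that lie in some $\mathcal F_\sigma$ and have norm $\lesssim\sigma^l$.

*Tanh.* Expand $\phi$ around $\bar z$ to a fixed order so high that the remainder is of the first kind. The other terms are bounded scalar multiples of $y_{j_1}\cdots y_{j_k}$, with $k\ge2$ and all $j_i\ge1$. Such a term lies in $\mathcal F_{s_{j_1}\cdots s_{j_k}}$. Gaussian moment bounds give it norm $\lesssim(\hat s_{j_1}\cdots\hat s_{j_k})^l$. It is of the second kind if all $s_{j_i}\ge\tau$, and of the first kind otherwise.

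*ReLU.* Put $z^{[i]}=y_0+\dots+y_i$. For $i\ge1$, define
$$\eta_i=\phi'(z^{[i]})-\phi'(z^{[i-1]}),\qquad\tilde\eta_i=\int_0^1\phi'(z^{[i-1]}+xy_i)\,dx-\phi'(z^{[i-1]}).$$
Both vectors lie in $\operatorname{Alg}(\mathcal F_{s_i})$. Telescoping gives
$$\phi'(z)=\phi'(\bar z)\mathbf 1+\sum_{i\ge1}\eta_i,\qquad\phi(z)=\phi'(\bar z)z+\sum_{1\le i<j}\eta_iy_j+\sum_{j\ge1}\tilde\eta_jy_j.\tag{14}$$

The $u$-th coordinates of $\eta_i$ and $\tilde\eta_i$ are bounded in modulus by the indicator of $A=\{|z^{[i-1]}_u|\le|y_i(u)|\}$. The variance of $z^{[i-1]}_u$ tends to $q>0$, so its density is bounded. Truncating $y_i(u)$ at $l$ standard deviations gives $\mathbb P(A)\lesssim\hat s_i^{\,l}$. The same truncation shows that every centered Gaussian $w$ satisfies
$$\mathbb E[w^2\mathbf 1_A]\le\big(l^2\mathbb P(A)+Ce^{-l^2/4}\big)\mathbb Ew^2.$$
So the term of $\phi(z)$ with indices $i\le j$ has norm $\lesssim(\hat s_j\sqrt{\hat s_i})^l$. By (4), it lies in $\mathcal F_{s_j\sqrt{s_i}}$. It is of the second kind if $s_j\ge\tau$, and of the first kind otherwise. This proves the claim.

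For the main term and $m\ge1$, we have
$$\sigma_w\|\phi'(\bar z)y_m\|\le(1+C\rho^{2l})\|y_m\|.$$
For ReLU, the left side equals $\|y_m\|$ by the symmetry $z\mapsto-z$. For Tanh, split each coordinate of $y_m$ into a multiple of $\bar z$ and a part independent of $\bar z$. Since $\phi'(\bar z)^2$ decreases with $\bar z^2$, these two variables are negatively correlated. So $\|\phi'(\bar z)y_m\|^2\le\mathbb E\phi'(\bar z)^2\,\|y_m\|^2$, and $\sigma_w^2\mathbb E\phi'(\bar z)^2=1+O(\rho^{2l})$.

The value of $\|y_m\|$ in the next layer is $\sigma_w\|Q_m\phi(z)\|$. By the claim, this is at most
$$(1+C\rho^{2l})\|y_m\|+l^C\max(s_m,\tau\sqrt\rho)^l.$$
Aggregation multiplies $\|y_m\|$ by at most $s_m$. Now (13) gives $\mathrm H(\tau\sqrt\rho)$. ∎

**Lemma 6.** $\Theta^{(l)}_{(r)}\preceq l^CM_l$.

*Proof.* By Lemma 5, $\phi'(z)-\phi'(\bar z)\mathbf 1$ is a finite sum of terms $\eta$, each with a number $\beta\le\sqrt\lambda$ such that
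$$\|\eta\|\lesssim\beta^l,\qquad\eta\,\mathcal T_t\subset\mathcal T_{\beta t}\ \text{ for all }t.$$
For ReLU, take the $\eta_i$ of (14) with $\beta=\sqrt{s_i}$. For Tanh, take the Taylor terms with $\beta=s_{j_1}\cdots s_{j_k}$. A Taylor remainder of high enough order lies in $\mathcal W=\mathcal F_{s_p}$ and qualifies with $\beta=s_p$.

Let $1=t_0>t_1>\cdots$ and $Q'_m$ be the jump points and projectors of $\mathcal T$. As before, $Q_m'$ commutes with $P$ and $\|PQ'_m\|\le t_m$. For $r<R$, take $\zeta\sim\mathcal N(0,\Theta^{(l)}_{(r)})$ and $z'\sim\mathcal N(0,\Sigma^{(l)}_{(r+1)})$, with $z,\zeta,z'$ independent. By (1), $\Theta^{(l)}_{(r+1)}$ is the second moment matrix of $\sigma_w\phi'(z)\zeta+z'$.

Suppose that $\|Q'_m\zeta\|\lesssim\max(t_m,\tau)^l$ for all $m$ and all layers. Theorem 1 gives this for $\tau=1$. We bound the three types of contribution after applying $Q'_m$.

- The main term $\sigma_w\phi'(\bar z)\zeta$ contributes at most $(1+C\rho^{2l})\|Q'_m\zeta\|$, by independence.
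- The vector $z'$ contributes $\lesssim t_m^l$, by Lemma 5 and $\mathcal F_t\subset\mathcal T_t$.
- A term $\eta\,Q'_j\zeta$ lies in $\mathcal T_{\beta t_j}$ and has norm $\lesssim(\beta\max(t_j,\tau))^l$. Its projection vanishes unless $\beta t_j\le t_m$. So it contributes $\lesssim\max(t_m,\tau\sqrt\lambda)^l$.

By (13), the supposition holds with $\tau\sqrt\lambda$ in place of $\tau$. After finitely many steps, $\|Q'_m\zeta\|\lesssim t_m^l$. Since $\mathcal T_{t_m}$ is spanned by the $e_k$ with $\tau_k\ge t_m$, the lemma follows. ∎

### C.3 Lower Bounds

From now on the features are nondegenerate. For a sequence of positive semidefinite matrices $K_l$, define
$$\mathcal L_t(K)=\{f:\ \text{there are }c>0\text{ and }f_l\to f\text{ with }K_l\succeq c\,t^{2l}f_lf_l^T\text{ for large }l\}.$$
This is a filtration, because $(f+g)(f+g)^T\preceq2ff^T+2gg^T$. Averaging the inequalities for a basis shows that
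$$\dim\mathcal L_t(K)\ge k\quad\Longrightarrow\quad\nu_k(K_l)\ge c\,t^{2l}.\tag{15}$$
Write $\mathcal L^r$ and $\mathcal M^r$ for the filtrations of $(\Sigma^{(l)}_{(r)})_l$ and $(\Theta^{(l)}_{(r)})_l$. Since $\Theta\succeq\Sigma$, we have $\mathcal L^r\subset\mathcal M^r$. By (2), $P\mathcal L^R\subset\mathcal L^0$ and $P\mathcal M^R\subset\mathcal M^0$.

**Lemma 7 (Eigenvectors survive).** *For every $r$, $\mathbf 1\in\mathcal L_1^r$. If $\lambda_j\ne0$, then $\psi_j\in\mathcal L^0_{|\lambda_j|}$.*

*Proof.* For ReLU this follows from (11), so consider Tanh. The first claim follows from $K\succeq K\mu\mu^TK/(\mu^TK\mu)$ and $K\mu\to q\mathbf 1$. Let $j\ge2$.

*Step 1: the range.* We show that $\operatorname{ran}\Sigma^{(l)}_{(0)}=\operatorname{ran}P$ for $l\ge1$. Nondegeneracy gives this for $l=1$. If it holds for $l$, then by (10) the next range contains $\operatorname{ran}(PDP)$ for a positive diagonal $D$. In $L^2(\mu)$, $P$ is self-adjoint and $D$ is positive definite. So $PDP$ has the same kernel and range as $P$.

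*Step 2: one layer.* Let $K=\Sigma^{(l)}_{(r)}\succeq vv^T$. Write $z=\xi v+z'$, with $\xi$ standard normal and independent of $z'$. Put
$$U=\xi\,\phi'(\bar z)-(\mu^Tv)\,\phi''(\bar z).$$
Gaussian integration by parts in $\xi$ gives
$$\mathbb E[U\phi(z_u)]=v_u\,\mathbb E[\phi'(\bar z)\phi'(z_u)],\qquad\mathbb EU^2=\mathbb E\phi'(\bar z)^2+(\mu^Tv)^2\,\mathbb E\phi''(\bar z)^2.$$
By Cauchy–Schwarz,
$$F(K)\succeq\frac{(Dv)(Dv)^T}{1+C\rho^{2l}+C|v|^2},\qquad D=\operatorname{diag}\big(\sigma_w^2\mathbb E[\phi'(\bar z)\phi'(z_u)]\big)=I+O(\rho^{2l}).\tag{16}$$
The matrix $D$ does not depend on $v$. Let $D_l$ be the product of the $R$ such matrices in unit $l$.

*Step 3: a solution with prescribed limit.* We use Levinson's fixed-point construction, in the discrete form of Benzaid & Lutz (1987). Put $A=P/\lambda_j$ and $E_l=A(D_l-I)$. Let $Q_<$ and $Q_\ge$ be the spectral projectors of $A$ for moduli $<1$ and $\ge1$. Choose $l_0$ with $\sum_{k\ge l_0}\|E_k\|<1$, in the $L^2(\mu)$ operator norm, and consider
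$$w_l=\psi_j+\sum_{l_0\le k<l}A^{l-1-k}Q_<E_kw_k-\sum_{k\ge l}A^{l-1-k}Q_\ge E_kw_k.$$
Negative powers are taken on the range of $Q_\ge$. The right side is a contraction on bounded sequences, so a bounded solution exists. Both sums tend to zero, and $w_{l+1}=(A+E_l)w_l$. Thus $v_l=\lambda_j^lw_l$ satisfies $v_{l+1}=PD_lv_l$ and $\lambda_j^{-l}v_l\to\psi_j$.

Since $v_{l_0+1}\in\operatorname{ran}P$, Step 1 gives $\Sigma^{(l)}_{(0)}\succeq c_lv_lv_l^T$ at $l=l_0+1$, for some $c_l\in(0,1]$. By (16), this inequality propagates with $c_{l+1}=c_l/(1+C\rho^{2l})$. Hence $\inf c_l>0$. ∎

**Lemma 8 (Products for Tanh).** *If $r<R$ and $f^i\in\mathcal L^r_{t_i}$ for $i\le k$, then $f^1\cdots f^k\in\mathcal L^{r+1}_{t_1\cdots t_k}$.*

*Proof.* By inserting the factor $\mathbf 1\in\mathcal L^r_1$, we may assume that $k$ is odd. For small $c>0$, write $z=z'+c\sum_i\xi_it_i^lf^i_l$, where the $\xi_i$ are standard normal and $z',\xi_1,\dots,\xi_k$ are independent. Integration by parts gives
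$$v_u:=\mathbb E[\xi_1\cdots\xi_k\,\phi(z_u)]=c^k\,\mathbb E\phi^{(k)}(z_u)\prod_it_i^lf_l^i(u).$$
By Cauchy–Schwarz, $\Sigma^{(l)}_{(r+1)}\succeq\sigma_w^2vv^T$. By (9), the numbers $\mathbb E\phi^{(k)}(z_u)$ have a common nonzero limit. ∎

**Lemma 9 (Products for ReLU).** *Let $r<R$ and $a\in\operatorname{Alg}(\mathcal L^r_s)$. Then $\dot F(\Sigma^{(l)}_{(r)})\succeq c\,s^laa^T$. If $f\in\mathcal L^r_t$ with $t\le s$, then $af\in\mathcal L^{r+1}_{t\sqrt s}$.*

*Proof.* It suffices to treat $a=\mathbf 1_{\mathcal B}$, where $\mathcal B$ is one equivalence class of $\mathcal L_s^r$. For the first claim one may take $f=0$.

Let $K=\Sigma^{(l)}_{(r)}$. By (11), $K/2\succeq c^2(J+t^{2l}f_lf_l^T)$ for some $c>0$. So we can write
$$z=\xi_0\mathbf 1+\xi_1t^lf_l+w,$$
where $\xi_0,\xi_1\sim\mathcal N(0,c^2)$ and $w$ are independent, and $w$ is centered Gaussian with covariance between $K/2$ and $K$.

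If $u\in\mathcal B$ and $v\notin\mathcal B$, some vector of $\mathcal L^r_s$ separates them. Hence $\operatorname{Var}(w_u-w_v)\ge c's^{2l}$. There are therefore constants $\epsilon\in(0,1)$ and $A$ such that, with probability at least $1/2$,
$$\max_u|w_u|\le A,\qquad|w_u-w_v|\ge3\epsilon s^l\quad(u\in\mathcal B,\ v\notin\mathcal B).$$

Fix such a $w$. Let $\chi:\mathbb R\to[0,1]$ equal $1$ within distance $\epsilon s^l$ of $\{-w_u:u\in\mathcal B\}$, equal $0$ beyond distance $2\epsilon s^l$, and be linear in the distance in between. It is supported in $[-A-2,A+2]$, and $\int(\chi')^2\le Cs^{-l}$.

Since $t\le s$, there is a constant $\epsilon'>0$ such that $|\xi_1t^lf_l(u)|\le\epsilon s^l$ whenever $|\xi_1|\le\epsilon'$. For such $\xi_1$,
$$\int\phi'(z_u)\,\chi'(\xi_0)\,d\xi_0=-\chi\big(-w_u-\xi_1t^lf_l(u)\big)=-a_u.$$
Consequently, for every $x\in\mathbb R^n$,
$$\int x^T\phi'(z)\,\chi'(\xi_0)\,d\xi_0=-x^Ta,\qquad\frac{\partial}{\partial\xi_1}\int x^T\phi(z)\,\chi'(\xi_0)\,d\xi_0=-t^l\,x^T(af_l).$$

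An affine function of slope $m$ has square integral at least $\frac23\epsilon'^3m^2$ on $[-\epsilon',\epsilon']$. The density of $(\xi_0,\xi_1)$ is bounded below on $[-A-2,A+2]\times[-\epsilon',\epsilon']$. Apply Cauchy–Schwarz in $\xi_0$, integrate in $\xi_1$, and average over $w$. This gives
$$\mathbb E(x^T\phi'(z))^2\ge c\,s^l(x^Ta)^2,\qquad\mathbb E(x^T\phi(z))^2\ge c\,s^lt^{2l}\big(x^T(af_l)\big)^2,$$
with $c$ independent of $x$ and $l$. ∎

### C.4 Completion of the Proof

We show that $\mathcal T\subset\mathcal M^r$ for $1\le r\le R$. Let $\mathcal G_\sigma$ be the span of the following vectors.

- For Tanh: the products $f^1\cdots f^k$ with $f^i\in\mathcal L^0_{t_i}$ and $\prod_it_i\ge\sigma$.
- For ReLU: the products $af$ with $a\in\operatorname{Alg}(\mathcal L^0_s)$, $f\in\mathcal L^0_t$, $t\le s$ and $t\sqrt s\ge\sigma$.

Lemmas 8 and 9 give $\mathcal L^0\subset\mathcal G\subset\mathcal L^1\subset\dots\subset\mathcal L^R$. Since $P\mathcal L^R\subset\mathcal L^0$, the filtration $\mathcal G$ is invariant. By Lemma 7, it contains the eigenvectors at the required levels. For Tanh it clearly satisfies (4).

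To check (4) for ReLU, note first that $\mathcal G_s\subset\operatorname{Alg}(\mathcal L^0_s)$. Let $t\le s$ and $a\in\operatorname{Alg}(\mathcal G_s)=\operatorname{Alg}(\mathcal L^0_s)$. Let $a'f$ be a generator of $\mathcal G_t$, with indices $t'\le s'$. Then $aa'\in\operatorname{Alg}(\mathcal L^0_m)$ for $m=\min(s,s')$. There are two cases.

- If $t'\le m$, then $aa'f$ is a generator of level $t'\sqrt m\ge t'\sqrt{s's}\ge t\sqrt s$.
- Otherwise $m=s<t'$, so $f\in\mathcal L^0_s$. Then $aa'f$ is a generator of level $s^{3/2}\ge t\sqrt s$.

By minimality, $\mathcal F\subset\mathcal G$ for both activations. For Tanh this gives $\mathcal T\subset\mathcal L^r\subset\mathcal M^r$.

For ReLU it gives $\operatorname{Alg}(\mathcal F_s)\subset\operatorname{Alg}(\mathcal L^0_s)$. Let $\mathcal H_\sigma$ be the span of the sets $\operatorname{Alg}(\mathcal F_s)\,\mathcal M^0_t$ with $t\sqrt s\ge\sigma$. By (1), Lemma 9 and the Schur product theorem,
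$$\mathcal M^0\subset\mathcal H\subset\mathcal M^1\subset\dots\subset\mathcal M^R.$$
Hence $\mathcal H$ is invariant and $\mathbf 1\in\mathcal H_1$. It satisfies (5), because $\sqrt{\min(s,s')}\ge\sqrt{ss'}$. So $\mathcal T\subset\mathcal H\subset\mathcal M^r$.

Now (15) gives $\nu_k\ge c\tau_k^{2l}$, and Lemma 6 gives the upper bounds. On $\mathcal W$, the matrix $M_l^{-1/2}\Theta^{(l)}_{(r)}M_l^{-1/2}$ therefore has determinant at least $c$ and all eigenvalues at most $l^C$. Its least eigenvalue is at least $c\,l^{-C(N-1)}$, which is the remaining bound. ∎

## Appendix D: Proof of Corollary 1

**(a)** The limit of $\kappa^{1/l}$ follows from Theorem 2 and $\tau_1=1$. Write $\Theta=\Theta^{(l)}_{(r)}$ and $A_l=I-\exp(-\beta^{-2l}\Theta)$. Then $0\preceq A_l\preceq I$, and the eigenvalue bounds give $\operatorname{tr}A_l\to\dim\mathcal T_\beta$. For $x\perp\mathcal T_\beta$,
$$x^TA_lx\le\beta^{-2l}l^C\,x^TM_lx\to0.$$
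Every limit point of $A_l$ is therefore the projector onto $\mathcal T_\beta$.

**(b)** The values of $\tau_2$ follow from Lemma 4 and $\psi_2\in\mathcal F_\lambda$. The bound $\tau_k^{\rm Tanh}\ge|\lambda_k|$ holds because $\psi_j\in\mathcal F_{|\lambda_j|}$. Since $t\sqrt s\ge ts$, the ReLU filtration $\mathcal F$ also satisfies the Tanh rule. Hence $\mathcal F^{\rm Tanh}_t\subset\mathcal F^{\rm ReLU}_t\subset\mathcal T^{\rm ReLU}_{\sqrt t}$, which gives the remaining inequality.

**(c)** By Schoenberg's theorem, $x^TH_lx\asymp|\Pi^Tx|^2$. Decompose $x=(\mathbf 1^Tx)\mu+\Pi^Tx$. By Theorem 1(b), the cross term in $x^T\Theta x$ is $O(l^2\lambda^l|\mathbf 1^Tx|\,|\Pi^Tx|)$. Since $l^2\lambda^l=o(l\lambda^{l/2})$, this is negligible against the two diagonal terms. So, uniformly in $x$,
$$x^T\Theta x=(1+o(1))\big(qRl\,(\mathbf 1^Tx)^2+l\lambda^l\,x^TH_lx\big).\tag{17}$$
The min–max principle gives the eigenvalues and $\kappa$.

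If $|\mathcal I|=1$, then $H_l=H$ does not depend on $l$, and it depends on $X$ only through the scalar $|B|$. The interpolant at a node $u$ is $w^TY$, where $x=\mathbf 1_u-w$ minimizes $x^T\Theta x$ over vectors $w$ supported on the labeled set. By (17), these minimizers are bounded, and every limit point minimizes $x^THx$ under the additional constraint $\mathbf 1^Tx=0$. That minimizer is unique and is unchanged by rescaling $H$. ∎

## Appendix E: Residual Aggregation and Edge Sampling

**Proof of Theorem 3.** The map (6) preserves $\preceq$ and does not increase the largest absolute entry. It multiplies $\hat K_{ij}$ by $m_{ij}=\delta+(1-\delta)\lambda_i\lambda_j$. We have $m_{11}=1$, $m_{22}=\tilde\lambda^2$, and, for $i,j\ge2$,
$$|m_{ij}|\le\tilde\lambda^2,\qquad|m_{1j}|\le\delta+(1-\delta)\lambda<\tilde\lambda.$$
The proof of Lemma 1 therefore applies with $\tilde\lambda$ in place of $\lambda$, and with $m_{jj}^l$ in place of $\lambda_j^{2l}$ in (11). The increments (12) are $O(l\tilde\lambda^l)$. Every multiplier other than $m_{11}$ has modulus strictly less than $\tilde\lambda$, so summation gives the upper bound $O(l\tilde\lambda^l)$.

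For the lower bound, choose $u,v$ with $\psi_2(u)\ne\psi_2(v)$. We have $\Sigma^{(l)}_{(r-1)}\succeq c(J+\tilde\lambda^{2l}\psi_2\psi_2^T)$. Comparing the $2\times2$ determinants on $\{u,v\}$ gives $\theta_{uv}\ge c\tilde\lambda^l$. For $x=\mathbf 1_u-\mathbf 1_v$, (1) and (7) yield
$$x^T\Theta^{(l)}_{(r)}x\ \ge\ x^T\Theta^{(l)}_{(r-1)}x+\tfrac2\pi\,\theta_{uv}\,\Theta^{(l)}_{(r-1)}(u,v)\ \ge\ c\,l\tilde\lambda^l.$$
Since $x^TJx=0$, the lower bound follows. ∎

**Proof of Corollary 2.** Take a component with at least two nodes. Its GNTK is a principal submatrix of the full GNTK. If the component is complete or its features all vanish, this submatrix is singular. Otherwise Theorem 1 shows that its condition number is at least $c\alpha^{-l}$ for some $\alpha<1$. By eigenvalue interlacing, the full condition number is at least as large. ∎
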